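\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cU}{\mathcal U}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\om}{\overline m}
\newcommand{\um}{\underline m}

\title{Robust utility with jumps and unbounded claim:\\
a short proof by monotone iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Jeanblanc, Matoussi and Ngoupeyou
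which describes an entropy-penalized robust control problem by a
quadratic-exponential backward stochastic differential equation with jumps.
As in their work, the horizon is finite, the discount rate is bounded and
non-negative, the data have all exponential moments, and purely discontinuous
martingales are represented by finitely many counting processes. We construct
the solution by one monotone iteration between two martingales. An entropy
identity then yields uniqueness, the value process and the optimal model.
The same identity gives comparison and differentiability results, and the
maximum principle for strictly positive plans with exponentially integrable
utility.
\end{abstract}

\noindent\textbf{Key words:} model uncertainty, relative entropy, recursive
utility, backward stochastic differential equations, jumps, monotone
iteration, maximum principle.

\section{Introduction}

In the utility maximization problem of Merton \cite{Mer}, the investor knows
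the law of the market. An investor who distrusts this law may evaluate a plan
under every alternative model $\Q$, add a penalty for the entropy of $\Q$
relative to a reference measure $\P$, and retain the smallest result. This
criterion goes back to Anderson, Hansen and Sargent \cite{AHS}. Its value
process is described by a quadratic backward stochastic differential equation
(BSDE).

Two approaches lead to this description. The first solves the BSDE and then
verifies that the solution is the value process. It was followed by Skiadas
\cite{Sk} in a Brownian filtration, building on the existence theory for
stochastic differential utility of Schroder and Skiadas \cite{SS}. Kusuda
\cite{Ku} studies the link with such utilities for jump-diffusion information.
The second approach, due to Bordigoni, Matoussi and Schweizer \cite{BMS},
finds an optimal model by compactness and derives the BSDE by dynamic
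programming, in a continuous filtration.

Jeanblanc, Matoussi and Ngoupeyou \cite[Theorem 1]{JMN} extended the second
approach to filtrations with jumps. Their proof takes four results from
\cite{BMS}: the existence of an optimal model, its equivalence to $\P$, the
martingale optimality principle, and exponential estimates for the value
process. More recently, Kaaka\"i, Matoussi and Tamtalini \cite{KMT} treated
more general penalties, again by a Koml\'os argument and Bellman's principle.
El Karoui, Matoussi and Ngoupeyou \cite{EMN} obtained existence for general
quadratic-exponential drivers through a stability theorem for semimartingales.

In this paper we prove \cite[Theorem 1]{JMN} by the first approach, without
using any of these results. An exponential change of variable leaves only the
nonlinearity $u\ln u$, and two explicit martingales serve as barriers for $u$.
The key point is to discount at a random rate read off from the upper barrier.
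The equation then becomes a fixed point problem for an order-preserving map,
which we iterate directly for unbounded data. No truncation, compactness
argument, dynamic programming or existence theorem for BSDEs is needed. We use
only standard stochastic calculus, including the inequalities of Doob and
Burkholder--Davis--Gundy (BDG).

Several ingredients are borrowed. The equation with nonlinearity $u\ln u$
appears in \cite{SS}, and bounds by conditional exponential moments are
central in Briand and Hu \cite{BH}. Adding a linear term and iterating between
a subsolution and a supersolution is a classical method for partial
differential equations; see Sattinger \cite{Sa}. Barriers are used for
Epstein--Zin utility in \cite{HHJ}, and for Brownian quadratic BSDEs by
Bahlali \cite{Ba}, who relies on an existence theorem for doubly reflected
BSDEs. Our entropy identity is a version, for general filtrations, of the
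verification argument of \cite[Theorem 5]{Sk}. It treats discounting as a
probability on the time axis, as in \cite{AFP}. Our final moment estimate is
a shortened form of Step~3 in the proof of \cite[Theorem 1]{JMN}.

Section 2 sets up the model. Section 3.1 proves the main result,
Theorem~\ref{main}. The remaining parts are applications: Section 3.2 studies
the dependence on the data, and Section 4 derives the maximum principle.

\section{The Model and the Control Problem}

Fix $T<\infty$ and a filtered probability space
$(\Omega,\cG_T,(\cG_t)_{t\le T},\P)$ satisfying the usual conditions.
Stopping times take values in $[0,T]$, and martingales are c\`adl\`ag. We write
$\E^\Q_\tau=\E^\Q[\,\cdot\,|\cG_\tau]$ and omit the superscript when $\Q=\P$.

\begin{assumption}\label{A1}
There are counting processes $H^1,\dots,H^d$ without common jumps, and
progressive processes $\lambda^i\ge0$, such that:
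\begin{enumerate}
\item each $N^i=H^i-\int_0^\cdot\lambda^i_s\,ds$ is a martingale;
\item every purely discontinuous martingale null at $0$ equals
$\sum_i\int_0^\cdot\zeta^i_s\,dN^i_s$ for some predictable $\zeta^i$.
\end{enumerate}
\end{assumption}

\begin{definition}
We use the following spaces.
\begin{itemize}
\item $L^{\exp}$: random variables $X$ with $\E[e^{\gamma|X|}]<\infty$ for all
$\gamma>0$.
\item $D^{\exp}_0$: c\`adl\`ag adapted $X$ with $\sup_t|X_t|\in L^{\exp}$.
\item $D^{\exp}_1$: progressive $X$ with $\int_0^T|X_t|\,dt\in L^{\exp}$.
\item $\mathcal M^p_0$: martingales $M$ null at $0$ with
$\E[\sup_t|M_t|^p]<\infty$.
\item $\mathcal L^2(\lambda)$: predictable $y=(y^1,\dots,y^d)$ with
$\sum_i\E\int_0^T|y^i_t|^2\lambda^i_t\,dt<\infty$, where $y^i$ is defined up
to $\lambda^i_t\,dt\,d\P$-null sets.
\end{itemize}
\end{definition}

\begin{definition}
For a probability $\Q\ll\P$, let $Z^\Q$ be its density process. Given a
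stopping time $\tau$, let $\cQ_f(\tau)$ be the set of such $\Q$ with
$\E[Z^\Q_T\ln Z^\Q_T]<\infty$ and $\Q=\P$ on $\cG_\tau$. Put $\cQ_f=\cQ_f(0)$.
\end{definition}

The normalization $\Q=\P$ on $\cG_0$ is also used in the proof in \cite{JMN}.
It is automatic when $\cG_0$ is trivial.

\subsection{The robust problem}

The data are a discount rate $\delta$, a running utility $U$ and a terminal
utility $\bar U_T$.

\begin{assumption}\label{A2}
The process $\delta$ is progressive, non-negative and bounded. Moreover
$U\in D^{\exp}_1$ and $\bar U_T\in L^{\exp}$.
\end{assumption}

\begin{remark}
In \cite{JMN} it is also assumed that $\delta$ is bounded away from $0$ and
that each $\int_0^T\lambda^i_t\,dt$ is bounded. We need neither condition.
\end{remark}

For a progressive rate $k\ge0$ with $\int_0^Tk_s\,ds<\infty$ a.s., set
\[
S^k_t=e^{-\int_0^tk_s\,ds},\qquad
\cI^k_\tau(X)=\frac1{S^k_\tau}\Big(\int_\tau^Tk_sS^k_sX_s\,ds+S^k_TX_T\Big).
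\]
Since $\cI^k_\tau(1)=1$, this is an average of the path of $X$ over
$[\tau,T]$, with positive weight at $T$. If $m\ge0$ is a martingale and $X$ is
progressive with values in $[0,\infty]$, then
\begin{equation}\label{avg}
\E_\tau[m_T\,\cI^k_\tau(X)]=\E_\tau[\cI^k_\tau(mX)],
\qquad\text{and in particular}\qquad
\E_\tau[\cI^k_\tau(m)]=m_\tau .
\end{equation}
To see this, integrate over an event of $\cG_\tau$, apply Fubini's theorem, and
condition the integrand at time $s$ on $\cG_s$. By subtraction, \eqref{avg}
extends to signed $X$ whenever $\E[\cI^k_\tau(mX^-)]<\infty$.

The cost at time $\tau$ of a model $\Q\in\cQ_f(\tau)$ is
\begin{equation}\label{cost}
\Gamma_\tau(\Q)=\E^\Q_\tau\big[\cU_\tau+\cI^\delta_\tau(\ln Z^\Q)\big],
\qquad
\cU_\tau=\frac1{S^\delta_\tau}
\Big(\int_\tau^TS^\delta_sU_s\,ds+S^\delta_T\bar U_T\Big).
\end{equation}
It is well defined in $(-\infty,\infty]$. Indeed, the inequality
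$xz\le e^x+z\ln z$ shows that $L^{\exp}\subset L^1(\Q)$, and the negative part
of the entropy term is $\Q$-integrable by \eqref{avg} and $z(\ln z)^-\le1$.

The robust problem is to minimize $\Gamma(\Q)=\E[\Gamma_0(\Q)]$ over $\cQ_f$.
As in \cite{JMN}, the weight of the penalty has been scaled to $1$. The value
process is
\[
V_\tau=\operatorname*{ess\,inf}_{\Q\in\cQ_f(\tau)}\Gamma_\tau(\Q).
\]

\section{The Optimal Measure and the BSDE}

\subsection{The value process as the solution of a BSDE}

Let $g(x)=e^{-x}+x-1$.

\begin{definition}\label{sol}
Let $Y$ be c\`adl\`ag and adapted, let $M$ be a continuous local martingale
null at $0$, and let $y\in\mathcal L^2(\lambda)$ satisfy
$\sum_i\int_0^Tg(y^i_t)\lambda^i_t\,dt<\infty$ a.s. We call $(Y,M,y)$ a
solution of the BSDE if
\begin{equation}\label{bsde}
\left\{
\begin{aligned}
dY_t&=\Big[\sum_{i=1}^dg(y^i_t)\lambda^i_t-U_t+\delta_tY_t\Big]dt
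+\frac12\,d\langle M\rangle_t+dM_t+\sum_{i=1}^dy^i_t\,dN^i_t,\\
Y_T&=\bar U_T .
\end{aligned}
\right.
\end{equation}
\end{definition}

For $M$ and $y$ as in this definition, the bound $|e^{-x}-1|\le g(x)+|x|$ shows
that
\begin{equation}\label{L}
L=-M+\sum_{i=1}^d\int_0^\cdot(e^{-y^i_s}-1)\,dN^i_s
\end{equation}
is a local martingale. As the $H^i$ have no common jumps, the
Dol\'eans-Dade formula gives
\[
-\ln\mathcal E(L)=M+\frac12\langle M\rangle
+\sum_{i=1}^d\int_0^\cdot\big(y^i_s\,dH^i_s+(e^{-y^i_s}-1)\lambda^i_s\,ds\big).
\]
The last integrand equals $y^i_s\,dN^i_s+g(y^i_s)\lambda^i_s\,ds$. Hence
\eqref{bsde} holds if and only if $Z=\mathcal E(L)$ satisfies
\begin{equation}\label{short}
\ln Z_t=Y_0-Y_t+\int_0^t(\delta_sY_s-U_s)\,ds,\qquad Y_T=\bar U_T .
\end{equation}

We begin by showing that a solution of \eqref{short} solves the control
problem. This will also settle uniqueness. For $x\ge0$ and $b>0$, let
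\[
h(x,b)=x\ln(x/b)-x+b .
\]
This function is non-negative and vanishes only when $x=b$.

\begin{proposition}\label{verif}
Assume \ref{A2}. Suppose that $Y\in D^{\exp}_0$ and a positive local martingale
$Z$ satisfy \eqref{short}. Then $\ln Z\in D^{\exp}_0$. For each stopping time
$\tau$, the process $z_t=Z_t/Z_{t\wedge\tau}$ is the density of a measure
$\Q^\tau\in\cQ_f(\tau)$, and
\begin{equation}\label{gap}
\Gamma_\tau(\Q)=Y_\tau+\E_\tau\big[\cI^\delta_\tau\big(h(Z^\Q,z)\big)\big]
\qquad\text{for all }\Q\in\cQ_f(\tau).
\end{equation}
Consequently $Y_\tau=V_\tau$, and $Z$ is the density of the unique minimizer of
$\Gamma$ over $\cQ_f$.
\end{proposition}

\begin{proof}
Equation \eqref{short} and \ref{A2} give $\ln Z\in D^{\exp}_0$. Thus $Z$ is a
true martingale and $\ln z_T\in L^{\exp}$, so that $\Q^\tau\in\cQ_f(\tau)$.

By \eqref{short}, the paths of $S^\delta(Y+\ln z)$ are absolutely continuous on
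$[\tau,T]$, with derivative $-S^\delta(U+\delta\ln z)$. Integrating, we get the
pathwise identity
\[
Y_\tau=\cU_\tau+\cI^\delta_\tau(\ln z).
\]
Use it to eliminate $\cU_\tau$ from \eqref{cost}, and apply \eqref{avg} with
$m=Z^\Q$ and $X=\ln(Z^\Q/z)$, noting that $mX^-\le z$. This yields
\[
\Gamma_\tau(\Q)-Y_\tau
=\E_\tau\Big[Z^\Q_T\,\cI^\delta_\tau\Big(\ln\frac{Z^\Q}z\Big)\Big]
=\E_\tau\Big[\cI^\delta_\tau\Big(Z^\Q\ln\frac{Z^\Q}z\Big)\Big].
\]
By \eqref{avg} again,
$\E_\tau[\cI^\delta_\tau(Z^\Q)]=\E_\tau[\cI^\delta_\tau(z)]=1$, and \eqref{gap}
follows. The last term of \eqref{gap} is non-negative. Since
$\cI^\delta_\tau$ has positive weight at $T$, this term vanishes a.s.\ exactly
when $\Q=\Q^\tau$.
\end{proof}

We now prove \cite[Theorem 1]{JMN}, together with the existence, uniqueness and
equivalence to $\P$ of the optimal model.

\begin{theorem}\label{main}
Under \ref{A1} and \ref{A2}, the BSDE \eqref{bsde} has exactly one solution
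with $Y\in D^{\exp}_0$. It satisfies
\[
(Y,M,y)\in D^{\exp}_0\times\mathcal M^p_0\times\mathcal L^2(\lambda)
\qquad\text{for all }p\in[1,\infty),
\]
and $Y_\tau=V_\tau$ for every stopping time $\tau$. The functional $\Gamma$ has
a unique minimizer $\Q^*$ in $\cQ_f$. This measure is equivalent to $\P$, and
$Z^{\Q^*}=\mathcal E(L)$ with $L$ given by \eqref{L}.
\end{theorem}

\begin{proof}
We first solve an equation with nonlinearity $u\ln u$. We then deduce a
solution of \eqref{short}, and finally identify $M$ and $y$.

\medskip\noindent\textbf{Step 1: the iteration.}
Put
\[
A_t=\frac1{S^\delta_t}\int_0^tS^\delta_sU_s\,ds,\qquad \xi=\bar U_T+A_T .
\]
Then $A\in D^{\exp}_0$ and $\xi\in L^{\exp}$. We shall construct a positive
c\`adl\`ag process $u$ such that
\begin{equation}\label{ueq}
u-\int_0^\cdot\delta_su_s\ln u_s\,ds\ \text{ is a local martingale},
\qquad u_T=e^{-\xi}.
\end{equation}
The barriers are the martingales
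\[
\um_t=\E_t[e^{-|\xi|}],\qquad \om_t=\E_t[e^{|\xi|}].
\]
They satisfy $1/\om\le\um\le1\le\om$, the first inequality being Jensen's.
Define
\[
k_t=\delta_t(1+\ln\om_t),\qquad
F_t(x)=x-\frac{x\ln x}{1+\ln\om_t}\quad(t<T),\qquad F_T(x)=e^{-\xi}.
\]
Almost every path of $k$ is bounded, so $\cI^k$ is defined. For $t<T$ we have
\[
F_t'(x)=\frac{\ln\om_t-\ln x}{1+\ln\om_t}\ge0\ \text{ on }(0,\om_t],
\qquad F_t(\um_t)\ge\um_t,\qquad F_t(\om_t)\le\om_t .
\]
Thus $F_t$ is a continuous non-decreasing map of $[\um_t,\om_t]$ into itself.
The same is clearly true of $F_T$.

For progressive $u$ with $\um\le u\le\om$, set
\[
\Phi(u)_t=\E_t\big[\cI^k_t(F(u))\big].
\]
The map $\Phi$ preserves order, and \eqref{avg} applied to the two barriers
gives $\um\le\Phi(u)\le\om$. We take the c\`adl\`ag version of $\Phi(u)$
determined by
\begin{equation}\label{mart}
S^k_t\,\Phi(u)_t+\int_0^tk_sS^k_sF_s(u_s)\,ds=\E_t\big[\cI^k_0(F(u))\big].
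\end{equation}
Here $\cI^k_0(F(u))$ is dominated by $\cI^k_0(\om)$, which is integrable by
\eqref{avg}.

The iterates $\Phi^n(\om)$ therefore decrease to a progressive process
$v\ge\um$. By dominated convergence, $v_t=\Phi(v)_t$ a.s.\ for each $t$. The
c\`adl\`ag process $u=\Phi(v)$ thus equals $v$ $dt\,d\P$-a.e., whence
$\Phi(u)=u$. In particular $u_T=e^{-\xi}$. If $K$ denotes the martingale on the
right of \eqref{mart}, integration by parts gives
\[
du_t=\frac{dK_t}{S^k_t}+k_t\big(u_t-F_t(u_t)\big)\,dt
=\frac{dK_t}{S^k_t}+\delta_tu_t\ln u_t\,dt .
\]
This proves \eqref{ueq}.

\medskip\noindent\textbf{Step 2: the value process and the optimal model.}
Set
\[
Y=-\ln u-A,\qquad
Z_t=\frac{u_t}{u_0}\exp\Big(-\int_0^t\delta_s\ln u_s\,ds\Big).
\]
By \eqref{ueq} and integration by parts, $Z$ is a positive local martingale.
We have $Y_T=\bar U_T$, and $dA_t=(\delta_tA_t+U_t)\,dt$ gives
\[
d\ln Z_t=-dY_t-dA_t+\delta_t(Y_t+A_t)\,dt=-dY_t+(\delta_tY_t-U_t)\,dt .
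\]
So \eqref{short} holds. Moreover $|\ln u|\le\ln\om$, and $\sup_t\om_t$ has
moments of all orders by Doob's inequality. Hence $Y\in D^{\exp}_0$. By
Proposition~\ref{verif}, $Y$ is the value process and $Z$ is the density of the
unique minimizer $\Q^*$. Since $Z_T>0$, we have $\Q^*\sim\P$.

\medskip\noindent\textbf{Step 3: the martingale part and uniqueness.}
By \ref{A1}, $Z=1+Z^c+\sum_i\int_0^\cdot\zeta^i_s\,dN^i_s$, where $Z^c$ is the
continuous martingale part. Put
\[
M=-\int_0^\cdot\frac{dZ^c_s}{Z_{s-}},\qquad \ell^i=\frac{\zeta^i}{Z_-}.
\]
At a jump time of $H^i$ we have $1+\ell^i=Z/Z_->0$. The predictable set
$\{\ell^i\le-1\}$ is therefore null for $dH^i_t\,d\P$, and hence for
$\lambda^i_t\,dt\,d\P$. Redefine $\ell^i=0$ on this set and let
$y^i=-\ln(1+\ell^i)$.

Let $\Theta=\sup_t1/Z_t$. At a jump time of $H^i$, both
$|\ell^i|=|\Delta Z|/Z_-$ and $|y^i|=|\Delta\ln Z|$ are at most
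$\Theta|\Delta Z|$. Consequently
\[
\langle M\rangle_T+\sum_{i=1}^d\int_0^T\big(|\ell^i_t|\vee|y^i_t|\big)^2dH^i_t
\le\Theta^2\,[Z]_T .
\]
Since $\ln Z\in D^{\exp}_0$, the right side has moments of all orders, by the
BDG and Cauchy--Schwarz inequalities. Thus $M\in\mathcal M^p_0$ for all $p$ by
BDG, and $\ell,y\in\mathcal L^2(\lambda)$ by compensation. In particular
$g(y^i)=\ell^i+y^i$ is a.s.\ integrable against $\lambda^i_t\,dt$. By
construction $Z=\mathcal E(L)$, so \eqref{short} says that $(Y,M,y)$ solves
\eqref{bsde}.

Finally, Proposition~\ref{verif} applies to any solution whose first component
is in $D^{\exp}_0$. That component is a c\`adl\`ag version of $V$, and so equals
$Y$. The continuous and purely discontinuous martingale parts in the canonical
decomposition of $Y$ then determine $M$ and $y\in\mathcal L^2(\lambda)$.
\end{proof}

\begin{remark}
Assumption \ref{A1} is not used in Proposition~\ref{verif} or in Steps 1 and 2.
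Under \ref{A2} alone, \eqref{short} therefore characterizes the value process
and the optimal model.
\end{remark}

\begin{remark}
The statement and proof of \cite[Theorem 1]{JMN} place $y$ in
$\mathcal L^2(\lambda)$, as we do. The preceding definition in \cite{JMN} also
calls $y$ locally bounded. This cannot be required in general. Take the
filtration of a standard Poisson process $H$, with $\delta=1$, $U=0$, $M=0$ and
$y_t=\sqrt{\ln(T/t)}$ for $t>0$. Solve \eqref{bsde} forward from $Y_0=0$ and
define $\bar U_T=Y_T$. For every $\gamma>0$,
\[
\E\Big[\exp\Big(\gamma\int_0^Ty_t\,dH_t\Big)\Big]
=\exp\int_0^T(e^{\gamma y_t}-1)\,dt<\infty .
\]
Hence $Y\in D^{\exp}_0$ and \ref{A2} holds. This is the unique solution, and
$y$ has no locally bounded version.
\end{remark}

\subsection{Dependence on the data}

By Proposition~\ref{verif}, $Y_t$ is a minimum of non-decreasing affine
functions of $(U,\bar U_T)$. It is therefore non-decreasing and concave in the
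data. The identity \eqref{gap} also gives a two-sided estimate, whose first
inequality is \cite[Theorem 2]{JMN}.

\begin{theorem}\label{comp}
Assume \ref{A1}, and let $(U^j,\bar U^j_T)$, $j=1,2$, satisfy \ref{A2} with the
same $\delta$. Mark the associated objects by the index $j$. Put
$a=e^{-\|\delta\|_\infty T}$ and $D_t=\cU^1_t-\cU^2_t$. Then
\begin{equation}\label{two}
0\le\E^{\Q^{*,2}}_t[D_t]-(Y^1_t-Y^2_t)\le a\,\E^{\Q^{*,2}}_t[g(D_t/a)].
\end{equation}
\end{theorem}

\begin{proof}
Apply \eqref{gap} to the second set of data with $\tau=t$. For
$\Q\in\cQ_f(t)$,
\[
\Gamma^1_t(\Q)-Y^2_t=\E_t\big[Z^\Q_TD_t+\cI^\delta_t\big(h(Z^\Q,z)\big)\big].
\]
The minimum of the left side is $Y^1_t-Y^2_t$, and
$\E_t[z_T\,\cdot\,]=\E^{\Q^{*,2}}_t$. The choice $Z^\Q=z$ gives the first
inequality. For the second, note that
$\cI^\delta_t(h(Z^\Q,z))\ge a\,h(Z^\Q_T,z_T)$ and that
\[
\min_{x\ge0}\big\{xD_t+a\,h(x,z_T)\big\}=z_T\big(D_t-a\,g(D_t/a)\big),
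\]
the minimum being attained at $x=z_Te^{-D_t/a}$.
\end{proof}

This yields a derivative formula of the kind proved in \cite[Theorem 4]{JMN}.

\begin{corollary}\label{diff}
Assume \ref{A1}, and let $(U^\epsilon,\bar U^\epsilon_T)$,
$0\le\epsilon\le\epsilon_0$, satisfy \ref{A2} with the same $\delta$. Fix $t$.
Suppose that the quotients $(\cU^\epsilon_t-\cU^0_t)/\epsilon$ are bounded in
absolute value by some $G\in L^{\exp}$, and converge a.s.\ to $\dot\cU_t$ as
$\epsilon\downarrow0$. Then
\[
\frac{Y^\epsilon_t-Y^0_t}\epsilon\longrightarrow\E^{\Q^{*,0}}_t[\dot\cU_t]
\qquad\text{in }L^1(\Q^{*,0}).
\]
\end{corollary}

\begin{proof}
The density of $\Q^{*,0}$ is square integrable, so $G$ has all exponential
moments under $\Q^{*,0}$. Apply \eqref{two} to the data indexed by $\epsilon$
and $0$. Since $g(x)\le x^2e^{|x|}$, the right side is $O(\epsilon^2)$ in
$L^1(\Q^{*,0})$. Divide by $\epsilon$ and use dominated convergence.
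\end{proof}

\section{The Maximization Problem}

We keep \ref{A1} and the assumption on $\delta$. From now on $U$ and $\bar U$
are concave $C^1$ functions on $(0,\infty)$ with strictly positive derivatives.
Fix $x>0$ and a pricing measure $\widetilde\P\sim\P$ with density process
$\widetilde Z$.

\begin{definition}
The set $\mathcal A(x)$ consists of the pairs $(c,\psi)$, with $c>0$ progressive
and $\psi>0$ a random variable, such that
\[
U(c)\in D^{\exp}_1,\qquad\bar U(\psi)\in L^{\exp},\qquad
\E^{\widetilde\P}\Big[\int_0^Tc_t\,dt+\psi\Big]\le x .
\]
The robust utility of such a plan is $J(c,\psi)=\E[Y_0]$, where $Y$ is
associated with the data $(U(c),\bar U(\psi))$.
\end{definition}

The next result is the maximum principle of
\cite[Proposition 8 and Theorem 5]{JMN}, stated for this class of plans. The
class used there also imposes square integrability and conditions on marginal
utilities. We follow the utility gradient method of \cite{DS,EPQ}. The result
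characterizes optimal plans and does not assert that one exists.

\begin{theorem}
Let $(c^0,\psi^0)\in\mathcal A(x)$, and let $Z^0$ be the density of its optimal
model. This plan maximizes $J$ over $\mathcal A(x)$ if and only if its budget
constraint is an equality and, for some constant $\nu>0$,
\begin{equation}\label{foc}
U'(c^0_t)=\frac{\nu\widetilde Z_t}{S^\delta_tZ^0_t}\quad dt\,d\P\text{-a.e.},
\qquad
\bar U'(\psi^0)=\frac{\nu\widetilde Z_T}{S^\delta_TZ^0_T}\quad\P\text{-a.s.}
\end{equation}
\end{theorem}

\begin{proof}
Regard a plan as one process $c$ with $c_T=\psi$, and read $U$ as $\bar U$ at
time $T$. Let $\mu$ be the product of $\P$ with the measure on $[0,T]$ given by
$dt$ plus a unit mass at $T$. The price of $c$ is $\int\widetilde Zc\,d\mu$.
With $\varphi=S^\delta Z^0U'(c^0)$, condition \eqref{foc} reads
$\varphi=\nu\widetilde Z$ $\mu$-a.e.

Suppose the conditions hold. For $c\in\mathcal A(x)$, Theorem~\ref{comp} and the
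concavity of the utilities give
\[
J(c)-J(c^0)\le\int S^\delta Z^0\big(U(c)-U(c^0)\big)\,d\mu
\le\nu\int\widetilde Z(c-c^0)\,d\mu\le0 .
\]

Conversely, let $c^0$ be optimal and put $B_n=\{1/n\le c^0\le n\}$. Consider the
vector space of bounded progressive $\eta$ which vanish outside some $B_n$. For
small $\epsilon>0$, the plan $c^0+\epsilon\eta$ is strictly positive, and
$|U(c^0+\epsilon\eta)-U(c^0)|\le C\epsilon$ for a constant $C$. By
Corollary~\ref{diff}, the right derivative of $J(c^0+\epsilon\eta)$ at $0$ is
$\int\varphi\eta\,d\mu$.

If $\int\widetilde Z\eta\,d\mu=0$, both directions $\pm\eta$ respect the budget,
so $\int\varphi\eta\,d\mu=0$. The second linear form is therefore a multiple
$\nu$ of the first. Since the $B_n$ cover $\Omega\times[0,T]$, we obtain
$\varphi=\nu\widetilde Z$ $\mu$-a.e., and $\nu>0$ because $\varphi>0$. If the
budget were not exhausted, $\eta=\mathbf 1_{B_n}$ with $\mu(B_n)>0$ would be a
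feasible direction with strictly positive derivative, contradicting optimality.
\end{proof}

\end{document}
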